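# Pricing Crowdsourcing Tasks for a Worker Pool of Uncertain Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How should a requester price a task without knowing how many workers will come? Does this uncertainty make the price harder to learn? When the pool size is known, the utility of a fixed price has a single peak. When the pool size is random, or equivalently when late work is discounted, it can have arbitrarily many.

We determine the resulting worst-case regret against the best fixed price. With budget $B$, expected pool size $O(B)$ and an arbitrary unknown cost distribution, the minimax regret of posted prices is $\tilde\Theta(B^{3/5})$. This is below the $B^{2/3}$ rate familiar from nonparametric pricing, although locating the best price is just as hard here. The reason is that whenever many prices nearly tie, two of them posted in succession beat every fixed price.

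The rate depends on the smallest possible pool size. A pool equally likely to hold $4B$ or $8B$ workers has exponent $3/5$, while a pool uniform between these values has exponent $1/2$. Every exponent in between also occurs. With bids, the regret is always $\tilde O(\sqrt B)$.

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Crowdsourcing, budgeted procurement, posted prices, random horizon, discounting, minimax regret

## 1. INTRODUCTION

A requester in an online labor market wants as many completed assignments as a budget will buy. Workers arrive one at a time with private costs, so the right payment has to be learned while the budget is being spent. Singla and Krause [16] cast this as regret minimization against the best fixed price. They studied a *bidding model*, in which workers report costs, and a *posted price model*, in which they only accept or reject.

**The size of the pool.** The mechanisms of [16] take the number of workers $N$ as an input. If $F$ is the cost distribution function, price $p$ earns about $\min\{NF(p),B/p\}$, and the best price lies where these two curves cross. In practice a requester has only a forecast of $N$. Averaging over the forecast mixes curves with different crossing points, and the single peak is lost. Time-discounted rewards, which [16] suggests as future work, lead to the same model.

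**What does the uncertainty cost?** Once there are many peaks, a rejection no longer indicates where the best price lies. Must the requester then search all prices, as a seller facing an irregular demand curve must? Does the shape of the forecast matter? Posted prices did about as well as bids in the experiments of [16]. Can they still do so?

### 1.1 Our Results

We present a posted price mechanism, BP-LANES, with regret $\tilde O(B^{3/5})$ for every cost distribution and every pool-size distribution of mean $O(B)$. We prove a matching lower bound for a pool with just two possible sizes. A simpler mechanism for the bidding model, BP-HIGH, always has regret $O(\sqrt{B\ln B})$. An uncertain pool can therefore separate the two models by a polynomial factor.

We also identify which forecasts are hard. Consider distributions made of finitely many atoms and a bounded density, subject to a nondegeneracy condition. The exponent is $3/5$ if the smallest possible pool size is an atom, and $1/2$ otherwise. More irregular distributions give every intermediate exponent.

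These rates cannot be reached by finding the best price. Every mechanism can be forced to make most of its early offers at prices that are $\Omega(B^{2/3})$ worse than the best one (Proposition 1).

Our mechanism profits from ties instead. Informally, $m$ separated prices that tie to relative accuracy $\epsilon$ yield a two-price schedule with relative gain of order $(m\epsilon)^2$. So either some schedule already beats every fixed price, or only $O(\epsilon^{-1/2})$ candidates remain. Testing those takes $\epsilon^{-5/2}$ workers, which allows $\epsilon\approx B^{-2/5}$.

## 2. RELATED WORK

**Online procurement.** Constant-competitive posted price mechanisms appear in [3, 7]. Regret against a fixed price is studied in [16, 11], with bounds that depend on the instance and on a price grid. Bandits with knapsacks [4] gives regret $\tilde O(N/B^{1/4})$ against the stronger benchmark of the optimal dynamic policy. That paper also shows that mixing prices can beat every single price. All of these works assume that $N$ is known.

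**Uncertain horizons.** Bai et al. [5] develop fluid approximations for a random horizon when the demand distribution is known. Balseiro, Kroer and Kumar [6] allow an unknown distribution and an adversarial horizon. They observe each request before acting, and they bound competitive ratios against the hindsight optimum. We know of no earlier minimax regret bound for budgeted posted pricing with a random pool.

**Learning to price.** For a seller facing an arbitrary demand curve, the optimal exponent against the best fixed price is $2/3$, with unlimited supply [12] and with limited supply [2]. Our lower bound adapts the perturbed equal-revenue construction of Kleinberg and Leighton [12]. Here it must be confined to a narrow window, so that changing prices over time gains little.

**Techniques.** We use successive elimination [9] and adaptive discretization [13]. The principle that a combination of two distant near-optimal candidates beats both is familiar from statistical aggregation [1]. Monotone sequences of actions are studied as a constraint in [8]. We adopt them voluntarily, because they make the cost of exploration easy to bound. Fluid bounds for pricing are classical [10].

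## 3. PROBLEM STATEMENT

**The requester and workers.** The requester has budget $B$ and gains one unit per hire. Costs are i.i.d. with an unknown distribution function $F$ on $[c,1]$, where $c\in(0,1)$ is fixed. We assume nothing else about $F$. Each worker appears once and accepts an offer exactly when it covers their cost. Total payments may never exceed $B$. In the bidding model the mechanism also sees each bid.

**The pool.** The number of workers is $N=\lceil BX\rceil$. The variable $X>0$ is independent of the costs, has a known distribution, and satisfies $\mathbb EX\le\kappa$ for a fixed $\kappa\ge1$. The mechanism learns $N$ only when arrivals stop. We write $x_0=\operatorname{ess\,inf}X$.

Equivalently, the stream is infinite and hiring worker $t$ is worth $d_t=\mathbb P(N\ge t)$. An exponential $X$ gives geometric discounting. A two-valued $X$ gives a soft deadline, after which work keeps part of its value for a limited time. In the analysis we run mechanisms on the infinite stream and count hires among the first $N$ workers.

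**Utility and regret.** Let $U(M,B)$ be the expected number of hires of mechanism $M$, and $U(p,B)$ that of posting $p$ for as long as it is affordable. The regret is
$$R_M(B)=\sup_p U(p,B)-U(M,B).$$
The minimax regret is $R^*(B)=\inf_M\sup_F R_M(B)$, where $M$ ranges over randomized posted price mechanisms. Throughout, $B$ is sufficiently large.

**The fluid benchmark.** Define
$$u(q,p)=\mathbb E\min\{qX,1/p\},\qquad u(p)=u(F(p),p).$$
The function $u(p)$ is upper semicontinuous, so it attains its maximum $u^*$ at some $p^*\in[c,1]$. Since $U(p,B)=\mathbb E\min\{\mathrm{Bin}(N,F(p)),\lfloor B/p\rfloor\}$, we have
$$Bu(p)-\sqrt{\kappa B+1}-1\le U(p,B)\le Bu(p)+1.\tag{1}$$

## 4. MECHANISMS

We first explain why descending prices are useful. We then treat the bidding model, extend the idea to posted prices, and state the regret bounds in Section 4.4.

### 4.1 Methodology

**Notation.** Measure time and hires in units of $B$. A price $p$ accepted at rate $q$ exhausts the budget at time $\tau=1/(pq)\in[1,\infty]$. Define the nondecreasing functions
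$$\sigma(\tau)=\mathbb E[X\mathbf 1\{X<\tau\}],\qquad \gamma(\tau)=\mathbb E[\min\{X,\tau-X\}^+].$$
They satisfy $\gamma\le\sigma\le\kappa$. For $q'\le q$, the following facts can be checked separately for each value of $X$:
$$(q-q')\,\sigma\big(\tfrac1{pq}\big)\le u(q,p)-u(q',p)\le(q-q')\,\sigma\big(\tfrac1{pq'}\big),\tag{2}$$
$$u(q,p)-u(q',p)\ \text{ is nonincreasing in }p,\tag{3}$$
$$u(1,p)-u(q,p)\le\gamma\big(\tfrac1{pq}\big).\tag{4}$$

**Descending schedules.** A *schedule* is a finite list of triples $(\lambda_i,q_i,p_i)$ with $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $q_1\ge q_2\ge\cdots$. It hires at rate $q_i$ and price $p_i$ until it has spent a fraction $\lambda_i$ of the budget, and then moves to the next entry. Let $h(x)$ be its hires by time $x$.

**Lemma 1.** *Every schedule satisfies $\mathbb Eh(X)\ge\sum_i\lambda_iu(q_i,p_i)$. If its last two entries are $(\lambda/2,q,p)$ and $(\lambda/2,q',p')$ with $p\ge p'$, the right side can be increased by $\frac\lambda2(q-q')\gamma(\frac1{pq})$.*

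*Proof.* Using the fastest rates first is optimal, so
$$h(x)=\max\Big\{\sum_i q_it_i:\ t_i\ge0,\ \sum_i t_i\le x,\ q_it_i\le\lambda_i/p_i\Big\}.$$
The choice $t_i=\lambda_i\min\{x,1/(p_iq_i)\}$ proves the first claim. When $x<\tau=1/(pq)$, the last two entries each receive time $\lambda x/2$. Moving time $\frac\lambda2\min\{x,\tau-x\}$ from the last entry to the preceding one is feasible and gives the stated gain. ∎

**Exploring with lanes.** Trying a low price and then returning to a high one would violate the order in Lemma 1. We therefore divide the traffic into *lanes*. Each lane has a share, a purse and a price. Each worker is routed to a lane with probability equal to its share. A lane posts its price while its purse can pay it.

Initially there is one *main lane*, with share 1 and purse $B$. During a learning period of at most $B/8$ workers, the mechanism may change the main price and open *side lanes*. A side lane takes some share from the main lane, together with the proportional part of the current main purse. It then keeps one price forever. The main share must remain at least $1/2$.

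When learning ends, the main lane follows a *final plan* of one of two kinds:

- It posts one price $p$. We then set $V=u(p)$.
- It spends half its purse at $p$ and then half at some $p'<p$. We then set
$$V=\tfrac12\big(u(p)+u(p')\big)+\tfrac12\big(F(p)-F(p')\big)\gamma\big(\tfrac1{pF(p)}\big).$$

We call this a *lane mechanism*. It is budget feasible. It is also truthful, because no worker can influence their own offer.

### 4.2 BP-HIGH for bidding model

Bids give information about all prices at once, so no side lanes are needed. The mechanism offers the highest price that may still be optimal.

> **Mechanism 1: BP-HIGH**
>
> Set $S_0=[c,1]$ and $s=\lfloor B/8\rfloor$. For $t=1,\dots,s$:
>
> 1. Offer $\max S_{t-1}$ and observe the bid.
> 2. Let $\hat F_t$ be the empirical distribution function of the bids. Put $\hat u_t(p)=u(\hat F_t(p),p)$ and $e_t=\kappa\sqrt{(\ln B)/t}$.
> 3. Set $S_t=\{p\in S_{t-1}:\hat u_t(p)\ge\max\hat u_t-2e_t\}$, or $S_t=S_{t-1}$ if this set is empty.
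>
> Finish with the single price $\max S_s$.

### 4.3 BP-LANES for posted price model

The main mechanism maintains *cells*. A cell is a price interval $[p^-,p]$ together with a confidence interval $[\underline q,\bar q]$ for $F(p)$. We call $p$ its *top price*. The price intervals have positive length and disjoint interiors. For each cell define
$$\mathrm{lo}=u(\underline q,p),\qquad \mathrm{hi}=u(\bar q,p^-),\qquad W=u(\bar q,p)-u(\underline q,p).$$
When the confidence interval is valid, lo is a lower bound on the utility of the top price, and hi is an upper bound on the utility of every price in the cell. The variable $L$ below is a running lower bound on $u^*$.

> **Mechanism 2: BP-LANES** (parameter $r$)
>
> Start with the cell $([c,1],[0,1])$, with $L=0$ and $\epsilon=1/c$. Repeat the following *phase*.
>
> 1. **Use a tie.** If two cells with top prices $p>p'$ and upper bounds $\bar q,\bar q'$ satisfy $(\bar q-\bar q')\gamma(\frac1{p\bar q})\ge5\epsilon$, finish with the two prices $p,p'$.
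> 2. **Descend.** Set the main price to the highest top price. If $\epsilon\le r\ln^4B$, finish with this price.
> 3. **Merge.** Scan the cells from high prices to low. The first cell is a *leader*. A leader with upper bound $\bar q$ absorbs subsequent cells as long as their lower endpoints satisfy $u(\bar q,p^-)\le L+2\epsilon$. The first cell it does not absorb is the next leader. A leader's *block* is the smallest price interval containing it and the cells it absorbed.
> 4. **Cut.** Divide each block into at most 12 intervals on which $u(\bar q,\cdot)$ varies by at most $\epsilon/4$, using the leader's $\bar q$. These replace the old cells, each with confidence interval $[0,\bar q]$.
> 5. **Probe.** Put $T=\lceil rB/\epsilon\rceil$. For $\eta=\frac12,\frac14,\dots$, run a *round*:
>    - Delete cells with $\mathrm{hi}<L$. If all remaining cells have $W\le\epsilon/4$, go to step 6.
>    - For each cell with $W>\epsilon/4$, open a side lane at its top price with share $\rho=480\ln B/(\eta^2T)$.
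>    - Let $T$ workers arrive. If a new lane hires $Z$ of them, put $\hat q=Z/(\rho T)$. Update its cell by $\underline q\leftarrow(\hat q-\eta/2)^+$ and $\bar q\leftarrow\min\{\bar q,\hat q+\eta/2\}$.
> 6. **Update.** Set $L\leftarrow\max\{L,\max\mathrm{lo}\}$, delete cells with $\mathrm{hi}<L$, and halve $\epsilon$.
>
> *Safeguard.* Finish with the current main price if no cell remains, if a step cannot be executed, or if a round would exceed the limits on learning time or share.

### 4.4 Performance Analysis

Unless stated otherwise, constants in this section depend only on $c$ and $\kappa$.

**Components contributing to the regret.** Let $s$ be the length of the learning period and $p^t$ the main price at step $t$. Let side lane $j$ have share $\rho_j$ and price $p_j$.

**Lemma 2.** *Suppose a lane mechanism has the following properties with probability at least $1-1/B$.*

1. *The main price never rises, including in the final plan. No side lane's price exceeds a main price posted before it opened.*
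2. *There are at most $\sqrt B$ side lanes. Each is assigned, on opening, numbers $\eta_j\in(0,1]$ and $0\le\underline q_j\le(F(p_j)-\eta_j/2)^+$ with $\rho_j\eta_j^2B/8\ge480\ln B$.*
3. *For a deterministic number $\Delta$,*
$$\underbrace{\frac1B\sum_{t\le s}\big(u^*-u(p^t)\big)}_{\text{Waiting}}+\underbrace{\sum_j\rho_j\big(u^*-u(\underline q_j,p_j)\big)}_{\text{Probing}}+\underbrace{(u^*-V)^+}_{\text{Final plan}}\le\Delta.$$

*Then its regret is at most $B\Delta+O(\sqrt B)$.*

Appendix A.1 contains the proof.

**Regret bounds for BP-HIGH.**

**Theorem 1.** *For every $F$ and every $X$ with $\mathbb EX\le\kappa$, BP-HIGH has regret $O(\sqrt{B\ln B})$.*

Appendix A.2 contains the proof.

**Regret bounds for BP-LANES.**

**Theorem 2.** *For every $F$ and every $X$ with $\mathbb EX\le\kappa$, BP-LANES with $r=B^{-2/5}$ has regret $O(B^{3/5}\ln^4B)$.*

This bound is uniform in $X$, so it covers every random pool size $N\ge1$ with $\mathbb EN\le\kappa B$. It improves when $X$ has little mass near its minimum.

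**Theorem 3.** *Fix $X$ and $a\in(0,1/2]$. Suppose that for some constant $C_0$,*
$$\mathbb P(X<\tau)\le C_0\big(\mathbb E(\tau-X)^+\big)^{a/(1+a)}\quad\text{for all }\tau\ge1.\tag{5}$$
*Then for every $F$, BP-LANES with $r=B^{-(2+a)/5}$ has regret $O(B^{(3-a)/5}\ln^4B)$. The constant may depend on the distribution of $X$, but not on $F$. The conclusion also holds with $a=1/2$ when $X$ is deterministic.*

Both theorems are proved in Appendix A.3.

## 5. ANALYTICAL EVALUATION

We now compare these guarantees with what any posted price mechanism can achieve.

### 5.1 Lower Bounds

Some condition on $X$ is needed for a lower bound. If $X\le1$, for example, the requester can afford to offer price 1 to essentially everyone. We use the condition
$$\mathbb P(X>x_0)\cdot\min\{x_0,1/c\}>1.\tag{6}$$
Under the assumption of [16] that the pool has at least $B/c$ workers, this says only that the pool exceeds its minimum with probability greater than $c$.

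**Theorem 4.** *Fix $X$.*

*(a) Suppose (6) holds and $a\in[0,1/2)$. Suppose that for some $C_0$ and all sufficiently small $w\in\{4^{-k}:k\in\mathbb N\}$,*
$$\mathbb P(X\le x_0+w)\ge w^a/C_0,\qquad \mathbb P(x_0+w<X\le x_0+2w)\le C_0w\,\mathbb P(X\le x_0+w).$$
*Then $R^*(B)=\Omega(B^{(3-a)/5})$.*

*(b) If some $\tau$ satisfies $\mathbb P(X<\tau)>0$ and $\mathbb P(X>\tau)\min\{\tau,1/c\}>1$, then $R^*(B)=\Omega(\sqrt B)$. In particular, this holds under (6).*

The next statement shows why charging each offer its gap to the best price cannot prove Theorems 2 and 3.

**Proposition 1.** *Assume (6). For every posted price mechanism and all large $B$, there is an $F$ under which, in expectation, at least $7/8$ of the first $\lfloor x_0B\rfloor$ workers receive either no offer or a price $p$ with $U(p,B)\le U(p^*,B)-\Omega(B^{2/3})$.*

Both statements are proved in Appendix A.4.

### 5.2 Results

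**Corollary 1.** *Suppose the distribution of $X$ consists of finitely many atoms and a bounded density, and satisfies (6). Then $R^*(B)=\tilde\Theta(B^{3/5})$ if $x_0$ is an atom, and $R^*(B)=\tilde\Theta(\sqrt B)$ otherwise.*

*Proof.* If $x_0$ is an atom, apply Theorem 2 and Theorem 4(a) with $a=0$.

Otherwise, the distribution function $G$ of $X$ is Lipschitz near $x_0$. There we have $\mathbb E(\tau-X)^+=\int_0^\tau G=\Omega(G(\tau)^2)$. For larger $\tau$ the integral is bounded away from zero. Hence (5) holds with $a=1/2$, and Theorems 3 and 4(b) apply. ∎

**Corollary 2.** *For each $\alpha\in[1/2,3/5]$, some fixed $X$ has $R^*(B)=\tilde\Theta(B^\alpha)$.*

*Proof.* Corollary 1 gives the endpoints. For $0<a<1/2$, take $X=4+4^{-J}$, where $\mathbb P(J\ge k)=4^{-ak}$ for integers $k\ge0$. For $w\le1$ we have $\mathbb P(X\le4+w)=\Theta(w^a)$ and $\mathbb E(4+w-X)^+=\Theta(w^{1+a})$, which gives (5). The intervals $(4+4^{-k},\,4+2\cdot4^{-k}]$ carry no mass, so Theorem 4(a) applies. ∎

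Table 1 lists examples. For the exponential row, (5) follows as in Corollary 1, and Theorem 4(b) applies with $\tau=2$.

| Distribution of $X$ | Equivalent value of late work | $R^*(B)$ |
|---|---|---|
| Constant | Hard deadline | $\tilde O(\sqrt B)$ |
| Exponential, mean 4 | Geometric discounting | $\tilde\Theta(\sqrt B)$ |
| Uniform on $[4,8]$ | Linear decay after a deadline | $\tilde\Theta(\sqrt B)$ |
| Uniform on $\{4,8\}$ | Half value during a grace period | $\tilde\Theta(B^{3/5})$ |

**Table 1:** Minimax regret of posted prices for $c\le1/4$. Bids achieve $\tilde O(\sqrt B)$ in every row.

## 6. CONCLUSIONS AND FUTURE WORK

An uncertain pool makes the best fixed price hard to locate, but it also rewards descending prices. These effects balance at regret $\tilde\Theta(B^{3/5})$ in the worst case.

Our bounds leave a factor of $\ln^4B$ open, and they do not determine the exponent for every distribution of $X$. Densities that are unbounded at $x_0$ are one remaining case. We have not optimized constants or run experiments. It would also be useful to find the sharp dependence on $c$ and $\kappa$, and to measure the cost of an inaccurate forecast.

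## APPENDIX

## A. PROOFS

We use the following consequence of Bernstein's inequality. If $Z\sim\mathrm{Bin}(k,\rho q)$ with $q,\eta\le1$ and $\rho k\eta^2\ge480\ln B$, then
$$\mathbb P\big(|Z-\rho kq|>\rho k\eta/4\big)\le2e^{-\rho k\eta^2/48}\le2B^{-10}.\tag{7}$$

### A.1 Components contributing to the regret

**Proof of Lemma 2.** For $t\le s$, let $\rho^t\ge1/2$ be the main share, and let $Y_t$ indicate a hire by the main lane. Opening a side lane does not change the main purse per unit of share. After step $t$ this quantity is therefore
$$b_t=B-\sum_{i\le t}p^iY_i/\rho^i\ge3B/4.$$
So the main lane can always pay during learning, and $\xi_i=Y_i/\rho^i-F(p^i)$ is a bounded martingale difference. By Doob's inequality,
$$\Xi=\max_{t\le s}\Big(\Big|\sum_{i\le t}\xi_i\Big|+\frac1c\Big|\sum_{i\le t}p^i\xi_i\Big|\Big)\quad\text{satisfies}\quad\mathbb E\Xi=O(\sqrt B).$$

*A schedule for each lane.* Treat the final plan as lane 0, opened after step $s_0=s$ with all the remaining share $\rho_0$. Let side lane $j$ open after step $s_j$. The shares now sum to one.

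The schedule of lane $j$ begins with the entries $(p^iF(p^i)/B,\,F(p^i),\,p^i)$ for $i\le s_j$. The remaining budget goes to the lane's own price or prices, at rate $\underline q_j$ for a side lane and at the true rates for lane 0.

Let $\mathcal G$ be the event in the lemma. On $\mathcal G$ the rates in each schedule are nonincreasing. Each initial entry takes time $1/B$, unless its rate is zero, in which case all later rates are zero too. Writing $h_j$ for the hires of schedule $j$, Lemma 1 and property 3 give
$$\sum_j\rho_j\,\mathbb E_Xh_j(X)\ge u^*-\Delta\quad\text{on }\mathcal G.\tag{8}$$

*Comparison with the execution.* Fix $X=x$ and put $n=\lceil Bx\rceil$. Divide each main-lane hire at a step $i\le\min\{n,s\}$ among the lanes not yet opened, giving lane $j$ credit $\rho_j/\rho^i$. Let $g_j$ be its total credit. Let $O_j$ be its own hires in the $k=(n-s_j)^+$ steps after it opens. The mechanism hires $\sum_j(g_j+O_j)$ workers.

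Let $f_j$ be the fluid counterpart of $O_j$, computed with the actual purse $\rho_jb_{s_j}$ and the schedule's rates multiplied by $\rho_j$. Fluid hires are $(1/c)$-Lipschitz in the purse. Hence on $\mathcal G$,
$$g_j+f_j\ge\rho_j\big(Bh_j(x)-\Xi\big).\tag{9}$$

*Side lanes.* Condition on the history when lane $j$ opens, and suppose its assigned numbers satisfy property 2. Put $A=\rho_jb_{s_j}/p_j\ge3\rho_jB/4$. Then $f_j=\min\{\rho_j\underline q_jk,A\}$ and $O_j=\min\{Z,\lfloor A\rfloor\}$, where $Z\sim\mathrm{Bin}(k,\rho_jF(p_j))$.

If $k\ge B/8$, then (7) gives $Z\ge\rho_j\underline q_jk$ except with probability $2B^{-10}$. If $k<B/8$, then (7) applied to $\lceil B/8\rceil$ trials gives $Z\le A$ except with the same probability, so $\mathbb E\min\{Z,A\}\ge\mathbb EZ-1$. In both cases the conditional mean of $O_j$ is at least $f_j-2$.

*Lane 0.* Let its two stages have hiring rates $\nu_1\ge\nu_2$ and purses sufficient for $A_1,A_2$ fractional hires. A single price is the case $A_2=\nu_2=0$. We may assume $\nu_1>0$, and then
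$$f_0=\min\{\nu_1k,\ A_1+\nu_2(k-A_1/\nu_1),\ A_1+A_2\}.$$
Suppose stage $i$ occupies $T_i$ of the $k$ steps and makes $H_i$ hires. The stopped-martingale error $E_i=|H_i-\nu_iT_i|$ has mean at most $\sqrt k$.

According as zero, one or two stages have finished, $O_0+E_1+E_2+2$ is at least the first, second or third term of the minimum. The second case uses $\nu_2T_1\le\nu_2A_1/\nu_1+E_1$. So the conditional mean of $O_0$ is at least $f_0-2\sqrt n-2$.

*Summing.* Apply these conditional bounds to lane 0 and to those of the first $\lfloor\sqrt B\rfloor$ side lanes whose numbers satisfy property 2. Membership in this set is determined when a lane opens, and on $\mathcal G$ the set includes every lane. Since $g_j,O_j,f_j\ge0$, the expected number of hires given $X=x$ is at least
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j(g_j+f_j)\Big]-O(\sqrt B+\sqrt n).$$
Average over $X$, which is independent of the execution, and apply (9), (8) and (1). ∎

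### A.2 Regret bounds for BP-HIGH

**Proof of Theorem 1.** The sets $S_t$ are closed because $\hat u_t$ is upper semicontinuous. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P(\|\hat F_t-F\|_\infty>z)\le2e^{-2tz^2}$. With (2) and a union bound, it shows that with probability at least $1-1/B$ we have $|\hat u_t(p)-u(p)|\le e_t$ for all $p$ and all $t\le s$.

On this event $p^*\in S_t$, and every $p\in S_t$ has $u(p)\ge u^*-4e_t$. The sets are nested, so the price never rises. Lemma 2 applies with
$$B\Delta=1/c+4\sum_{t<s}e_t+4Be_s=O(\sqrt{B\ln B}).\qquad∎$$

### A.3 Regret bounds for BP-LANES

For each side lane, count the workers who are routed to it during its opening round and are willing to accept its price $p$. Let $\mathcal E$ be the event that every such count is within $\rho T\eta/4$ of $\rho TF(p)$. Each share is at least $1/B$, so there are at most $B$ lanes. By (7), $\mathbb P(\mathcal E)\ge1-2B^{-9}$.

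On $\mathcal E$ each count is at most $2\rho T\le\rho B/4$, so the lane can pay all these workers. Thus $|\hat q-F(p)|\le\eta/4$. We assume $\mathcal E$ for the rest of this subsection.

**Lemma 3.** *At the start of every phase, $L\le u^*$, some cell contains $p^*$, and every cell satisfies*
$$\underline q\le F(p)\le\bar q,\qquad \mathrm{lo}\le L\le\mathrm{hi}\le\mathrm{lo}+\epsilon.$$
*In particular, $u^*\le L+\epsilon$, and every top price has $u(p)\ge u^*-2\epsilon$. Moreover, a cell selected for probing in round $\eta$ satisfies*
$$\bar q-\underline q\le2\eta,\qquad \underline q\le(F(p)-\eta/2)^+,\qquad \mathrm{lo}\ge L-2W\ge u^*-6W.\tag{10}$$

*Proof.* The claims about the start of a phase hold initially. Suppose they hold for the current phase.

On each block, the leader's function $u(\bar q,\cdot)$ is continuous and monotone, with values in $[L-\epsilon,L+2\epsilon]$. So step 4 is possible. The new confidence intervals are valid because $F$ is nondecreasing, and the updates keep them valid on $\mathcal E$. A cell containing $p^*$ has $\mathrm{hi}\ge u^*$, while every cell has $\mathrm{lo}\le u^*$. Thus $L\le u^*$ is preserved, and no cell containing $p^*$ is deleted.

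A cell's $\bar q$ only decreases during step 5. By (3), it therefore satisfies $\mathrm{hi}-u(\bar q,p)\le\epsilon/4$ throughout, that is,
$$\mathrm{hi}\le\mathrm{lo}+W+\epsilon/4.$$
When step 5 ends, this gives $\mathrm{hi}\le\mathrm{lo}+\epsilon/2$. Step 6 restores the other inequalities.

A cell selected in round $\eta$ was probed in every earlier round of the phase. This gives the first two parts of (10). The last part follows from the display above, together with $\mathrm{hi}\ge L$ and $\epsilon<4W$. ∎

Next we show that if no tie can be used, there are few leaders. Number the leaders of a phase $1,\dots,m$ in decreasing order of price. Write $\sigma_i$ and $\gamma_i$ for the values of $\sigma$ and $\gamma$ at $1/(p_i\bar q_i)$.

**Lemma 4.** *If the mechanism finishes in step 1, then $V\ge u^*$. If it reaches step 3, then*
$$u(1,p_j)-u(\bar q_j,p_j)\ge(j-2)\epsilon\ \text{ for all }j,\qquad (j-i-1)\gamma_i\le5\sigma_j\ \text{ for all }i<j.\tag{11}$$
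*Consequently $m=O(\epsilon^{-1/2})$. If $X$ is deterministic, then $m\le2$.*

*Proof.* Suppose step 1 selects $p>p'$. Put $q=F(p)$, $q'=F(p')$ and $\bar\tau=1/(p\bar q)$. By (2) and Lemma 3,
$$(\bar q-q)\gamma(\bar\tau)\le(\bar q-q)\sigma(\bar\tau)\le u(\bar q,p)-u(q,p)\le\epsilon.$$
Therefore
$$(q-q')\gamma\big(\tfrac1{pq}\big)\ge(q-q')\gamma(\bar\tau)\ge(\bar q-\bar q')\gamma(\bar\tau)-\epsilon\ge4\epsilon.$$
Both prices have utility at least $u^*-2\epsilon$, so $V\ge u^*$.

Now suppose step 3 is reached. Leader $i$ did not absorb leader $i+1$, so
$$u(\bar q_i,p^-_{i+1})>L+2\epsilon\ge u(\bar q_{i+1},p^-_{i+1})+\epsilon.\tag{12}$$
In particular, $\bar q_i>\bar q_{i+1}$. By (3), we also have $u(\bar q_i,p_j)-u(\bar q_{i+1},p_j)>\epsilon$ whenever $j\ge i+2$. Telescoping and applying (2) gives, for $i<j$,
$$(j-i-1)\epsilon\le u(\bar q_i,p_j)-u(\bar q_j,p_j)\le(\bar q_i-\bar q_j)\sigma_j.$$
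Taking $i=1$ proves the first part of (11). The test in step 1 failed, so $(\bar q_i-\bar q_j)\gamma_i<5\epsilon$, which proves the second part.

By (4) and (11), $\gamma_i\ge(i-2)\epsilon$. Hence $(m-i-1)(i-2)\epsilon\le5\kappa$ for all $i<m$. Taking $i=\lceil m/2\rceil$ bounds $m$.

Finally, suppose $X=x_0$ surely. Then (12) forces $\bar q_{i+1}x_0\le L+\epsilon$. So the second leader absorbs all later cells. ∎

Define the *load* of a round as $\sum\epsilon W/\eta^2$, summed over the cells selected for probing.

**Lemma 5.** *Every round has load $O(m)$. Under (5), every round has load $O(\epsilon^{-(1-2a)/(2+a)}\ln B)$.*

*Proof.* By (2) and (10), $W\le2\eta\kappa$. Since $\epsilon<4W$, each of the at most $12m$ cells contributes at most $16\kappa^2$. This proves the first claim.

Now assume (5), let constants depend on $X$, and put $\beta=a/(1+a)\le1/3$. With $\tau=1/(pq)$, define the *shortfall*
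$$\ell(q,p)=1/p-u(q,p)=\tfrac1p\,\mathbb E(1-X/\tau)^+\le1/c.$$
We first show that
$$\mathbb P(X<\tau)+\sigma(\tau)=O(\ell^\beta),\qquad\gamma(\tau)=\Omega(\ell).\tag{13}$$

If $\tau\ge2\kappa$, then $\ell\ge1/2$ and the first bound is immediate. Otherwise it follows from (5), because $\mathbb E(\tau-X)^+\le2\kappa\ell$ and $\sigma(\tau)\le2\kappa\,\mathbb P(X<\tau)$.

If $\mathbb P(X<1)>0$, the second bound holds because $\gamma(\tau)\ge\gamma(1)>0$. Otherwise $X\ge1$ almost surely. Then $\min\{X,\tau-X\}\ge1-X/\tau$ for $X\le\tau$, so $\gamma(\tau)\ge c\ell$.

*One cell.* Put $\ell_i=\ell(\bar q_i,p_i)$. Consider a selected cell with top price $p$ in the block of leader $i$. By (13), there is a constant $\ell_0>0$ such that $\ell\le\ell_0$ implies $\mathbb P(X<\tau)\le1/2$.

Hold $q=\bar q_i$ fixed and increase the reciprocal price from $1/p_i$ to $1/p$. Almost everywhere, $\ell$ grows at rate $\mathbb P(X<\tau)$ and $u$ grows at rate $1-\mathbb P(X<\tau)$. So $\ell$ grows no faster than $u$ until it reaches $\ell_0$. The total growth of $u$ is at most $3\epsilon$. Hence $\min\{\ell(\bar q_i,p),\ell_0\}\le\ell_i+3\epsilon$. Since $\ell\le1/c$, it follows that $\ell(\bar q_i,p)=O(\ell_i+\epsilon)$.

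By (10), we also have
$$u(\bar q_i,p)-u(\underline q,p)\le(L+2\epsilon)-(L-2W)\le10W.$$
Therefore $\ell(\underline q,p)=O(\ell_i+W)$. Now (2), (10) and (13) give $W/\eta=O((\ell_i+W)^\beta)$. Using $W>\epsilon/4$ and $2\beta<1$, we obtain
$$\frac{\epsilon W}{\eta^2}=\frac\epsilon W\Big(\frac W\eta\Big)^2=O\big(\ell_i^{2\beta}+\epsilon^{2\beta}\big).$$

*Summing over leaders.* The $\ell_i$ are nondecreasing in $i$. Since $u(1,p_i)\le1/p_i$, (11) gives $\ell_i\ge(i-2)\epsilon$. So at most three leaders have $\ell_i\le\epsilon$.

Group the other leaders into $O(\ln B)$ classes of the form $\ell_i\in(\lambda/2,\lambda]$. Such a class has at most $2+\lambda/\epsilon$ members. Applying (11) and (13) to its first and last members shows that it also has at most $2+O(\lambda^{\beta-1})$ members. Its contribution to the load is thus
$$O\big(1+\min\{\lambda^{1+2\beta}/\epsilon,\ \lambda^{3\beta-1}\}\big).$$
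The first term of the minimum increases with $\lambda$, and the second does not. They meet at $\lambda=\epsilon^{1/(2-\beta)}$, where both equal $\epsilon^{-(1-3\beta)/(2-\beta)}=\epsilon^{-(1-2a)/(2+a)}$. ∎

**Proof of Theorems 2 and 3.** Set $a=0$ for Theorem 2, so that $r=B^{-(2+a)/5}$ in every case. Rounds occur only when $\epsilon>r\ln^4B$. By Lemmas 4 and 5, each has load
$$O\big(r^{-(1-2a)/(2+a)}\ln B\big)=O(r^2B\ln B).$$
Since $T\ge rB/\epsilon$, the lanes selected in one round satisfy
$$\sum\rho W\le\frac{480\ln B}{rB}\sum\frac{\epsilon W}{\eta^2}=O(r\ln^2B).\tag{14}$$
There are $O(\ln B)$ phases. Probing requires $\epsilon/4<W\le2\eta\kappa$, so each phase has $O(\ln B)$ rounds.

*The safeguard is never triggered.* By (14) and $W>\epsilon/4$, a phase requests total share $O(r\ln^3B/\epsilon)$. It requests $O(rB\ln B/\epsilon)$ workers. Summing these geometric series over phases gives share $O(1/\ln B)$ and time $O(B/\ln^3B)$. Both are within the limits. Lemma 3 excludes the other triggers.

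*Lemma 2 applies.* Every cell created in a phase lies at or below that phase's main price, which gives property 1. There are $O(r^{-1/2}\ln^2B)\le\sqrt B$ side lanes. Together with (10) and $T\le B/8$, this gives property 2. The three components in property 3 are bounded as follows.

- Waiting costs at most $2\epsilon T/B=O(r)$ per round, by Lemma 3.
- Probing costs at most $6\sum\rho W=O(r\ln^2B)$ per round, by (10) and (14).
- The final plan costs nothing if it is chosen in step 1, and at most $2r\ln^4B$ if it is chosen in step 2.

Thus $\Delta=O(r\ln^4B)$, and the regret is $O(B^{(3-a)/5}\ln^4B)$. ∎

### A.4 Lower bounds

Constants here may depend on $X$. Put
$$\delta(x)=\mathbb P(X>x),\qquad D(x)=\mathbb E\min\{X,x\}=\int_0^x\delta,$$
so that $d_t=\delta((t-1)/B)$. Let $p^t$ now denote the offer of an arbitrary mechanism to worker $t$, with $p^t=0$ for no offer. Budget feasibility implies, for every $\mu\ge0$,
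$$U(M,B)\le\mu B+\sum_t\mathbb E\big[F(p^t)(d_t-\mu p^t)\big].\tag{15}$$
If $\tau=1/(pq)$ and $n=\lceil B\tau\rceil$, then $\sum_{t\le n}d_t\le BD(\tau)+1$ and $npq\ge B$. Since $u(q,p)=qD(\tau)$, this gives
$$\mu B+\sum_{t\le n}q(d_t-\mu p)\le Bu(q,p)+1.\tag{16}$$

**Proof of Theorem 4(a).**

*Prices that tie.* By (6), we can fix $v$ with $1/\delta(x_0)<v<\min\{x_0,1/c\}$. For small $w$ and an integer $K$, define
$$\tau_i=x_0+w+iw/K,\qquad q_i=v/D(\tau_i),\qquad p_i=1/(q_i\tau_i)\qquad(0\le i\le K).$$
Then $u(q_i,p_i)=v$ for every $i$. On this window $D(\tau)$ is strictly increasing and $D(\tau)/\tau$ is strictly decreasing. So both $q_i$ and $p_i$ strictly decrease with $i$.

As $w\to0$, we have $q_i\to v/x_0\in(0,1)$ and $p_i\to1/v\in(c,1)$, uniformly in $i$. For small $w$, the steps $\theta_j=q_{j-1}-q_j$ are $\Theta(w/K)$, and $\mu=\delta(\tau_K)/p_K$ exceeds 1.

Let $F_0$ be supported on $\{p_K,\dots,p_0,1\}$, with $F_0(p_i)=q_i$. For $1\le j\le K$, obtain $F_j$ by moving the atom at $p_{j-1}$ to $p_j$. Thus $F_j=F_0+\theta_j$ on $I_j=[p_j,p_{j-1})$, and $F_j=F_0$ elsewhere.

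Put $\pi=\mathbb P(X\le\tau_0)>0$. Since $1/(p_jq_{j-1})>\tau_0$, (2) shows that under $F_j$,
$$u(p_j)\ge v+\theta_jx_0\pi.\tag{17}$$

*The better price is hard to find.* Let $n_j$ count the offers in $I_j$ among the first $n$ workers. Some $j$ has $\mathbb E_0n_j\le n/K$. An offer in $I_j$ contributes $O(\theta_j^2)$ to the Kullback–Leibler divergence between the histories under $F_0$ and $F_j$. Other offers contribute nothing. The chain rule and Pinsker's inequality (see [15]) give
$$\mathbb E_jn_j\le n/K+O\big(n\sqrt{w^2n/K^3}\big).\tag{18}$$

*Changing prices gains little.* Take $n=\lceil B\tau_K\rceil\le2x_0B$. For $t>n$ we have $d_t\le\mu p_K$, so those terms of (15) are nonpositive.

For $t\le n$, put $H_t(p)=F_0(p)(d_t-\mu p)$. Then $H_t(p_K)\ge0$. Also $H_t(p)=0$ for $p<p_K$, and $H_t(p)<0$ for $p\ge1$. So $H_t$ is maximized at one of the $p_i$.

By hypothesis, $\delta(\tau_0)-\delta(\tau_K)\le C_0w\pi$. For small $w$ this implies $1-\delta(\tau_K)\le2\pi$, and hence $\tau_i-D(\tau_i)=\mathbb E(\tau_i-X)^+\le4w\pi$. Using $d_t\le1$ and $\tau_i\ge D(\tau_i)\ge1$, we get
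$$\begin{aligned}
H_t(p_i)-H_t(p_K)&\le q_i-q_K-\mu\Big(\frac1{\tau_i}-\frac1{\tau_K}\Big)\\
&\le q_K(\tau_K-\tau_i)\Big(\frac{\delta(\tau_0)}{D(\tau_i)}-\frac{\delta(\tau_K)}{\tau_i}\Big)\\
&\le w\big(\delta(\tau_0)-\delta(\tau_K)+\tau_i-D(\tau_i)\big)\le(C_0+4)\pi w^2.
\end{aligned}$$

Replacing $F_0$ by $F_j$ adds at most $\theta_j(1-\mu p_K)\le2\pi\theta_j$ for each offer in $I_j$. So under $F_j$, (15) and (16) give
$$U(M,B)\le Bv+1+(C_0+4)\pi w^2n+2\pi\theta_j\,\mathbb E_jn_j.\tag{19}$$

*Parameters.* Take $K=\lfloor\xi/w\rfloor$, with a constant $\xi$ small enough that every $\theta_j\ge(4C_0+18)w^2$. Then take $w$ to be a power of $1/4$ in $[\zeta B^{-1/5}/4,\ \zeta B^{-1/5}]$. We have $w^2n/K^3=O(\zeta^5/\xi^3)$. So for a small constant $\zeta$, (18) gives $\mathbb E_jn_j\le n/8\le x_0B/4$.

By (1), (17) and (19), the regret under $F_j$ is at least
$$\pi x_0B\big(\theta_j/2-2(C_0+4)w^2\big)-O(\sqrt B)\ \ge\ \pi x_0Bw^2-O(\sqrt B).$$
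Since $\pi\ge w^a/C_0$ and $a<1/2$, this is $\Omega(B^{(3-a)/5})$. ∎

**Proof of Proposition 1.** The construction above, including (17) and (18), uses only (6). Take $w$ to be a small constant, $n=\lfloor x_0B\rfloor$, and $K$ a large constant multiple of $B^{1/3}$, rounded up. Then $\mathbb E_jn_j\le n/8$. Under $F_j$, every price outside $I_j$ has $u(p)\le v$, while $u^*\ge v+\Omega(B^{-1/3})$. Now apply (1). ∎

**Proof of Theorem 4(b).** The function $\delta$ is right-continuous. So under (6), any $\tau$ slightly above $x_0$ satisfies the hypothesis. For the same reason, we may increase $\tau$ slightly and assume that it is not an atom of $X$.

Choose $p$ with $1/\delta(\tau)<1/p<\min\{\tau,1/c\}$. Put $q=1/(p\tau)<1$, $\mu=\delta(\tau)/p>1$ and $\sigma=\sigma(\tau)>0$. Let $F_0$ have mass $q$ at $p$ and its remaining mass at 1. Obtain $F_1$ by moving mass $\theta=\zeta/\sqrt B$ from 1 to the price $p'$ defined by $1/p'=1/p-\sigma\theta/4$. By (2), for large $B$,
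$$u(q+\theta,p')\ge u(q,p)+\sigma\theta/2.$$

Let $n'$ count the offers in $[p',1)$ among the first $\lceil B\tau\rceil$ workers. As in part (a), (15) and (16) give
$$U(M,B)\le Bu(q,p)+1+\begin{cases}-\mu q(p'-p)\,\mathbb E_0n'&\text{under }F_0,\\ \theta\,\mathbb E_1n'&\text{under }F_1.\end{cases}$$
The divergence between the two histories of these workers is $O(\zeta^2)$. For a small constant $\zeta$, Pinsker's inequality therefore gives $\mathbb E_1n'\le\mathbb E_0n'+\sigma B/8$.

If $\mathbb E_0n'\ge\sigma B/8$, the mechanism falls $\Omega(\sqrt B)$ short of $Bu(q,p)$ under $F_0$. Otherwise it falls at least $\sigma\theta B/4-1$ short of $Bu(q+\theta,p')$ under $F_1$.

It remains to check that these two fixed prices earn their fluid values up to $o(\sqrt B)$. Given $X=x\ne\tau$, the mean number of willing workers differs from the affordable number by $\Theta(B)$. The conditional shortfall is therefore $o(\sqrt B)$. It is always at most $\sqrt{Bx+1}+1$, so dominated convergence completes the proof. ∎

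## B. REFERENCES

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

[2] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. In *EC*, 2012.

[3] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *EC*, 2012.

[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013. Full version: arXiv:1305.2545.

[5] Y. Bai, O. El Housni, B. Jin, P. Rusmevichientong, H. Topaloglu, and D. P. Williamson. Fluid approximations for revenue management under high-variance demand. *Management Science*, 69:4016–4026, 2023.

[6] S. R. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.

[7] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias. A competitive posted-price mechanism for online budget-feasible auctions. arXiv:2502.18265, 2025.

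[8] N. Chen. Multi-armed bandit requiring monotone arm sequences. In *NeurIPS*, 2021.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.

[10] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020, 1994.

[11] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *IJCAI*, pages 228–234, 2017.

[12] R. Kleinberg and F. T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[13] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[15] A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

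[16] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, 2013.
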